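# Inference in partially identified moment models via optimal transport with vanishing regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franguridi and Liu (2025) prove a central limit theorem (CLT) for the entropic optimal transport (OT) value that is uniform over a family of smooth costs on $\mathbb R^d\times\mathbb R^d$, with the regularization parameter held fixed. We prove a CLT that is also uniform in the regularization parameter, down to a level $\varepsilon_n\to0$. One marginal must have a density bounded above and below on a convex set, the other is arbitrary, and the costs need only Lipschitz gradients. For $d\le3$, any $\varepsilon_n$ is allowed. For $d\ge4$, the condition is $n\varepsilon_n^{d-2}\to\infty$, and an example with an analytic cost shows that it cannot be weakened. The proof rests on a sharp bound of order $\min\{\varepsilon^{1-d/2}/n,\ n^{-2/d}\}$, for $d\ge3$, on the linearization error. As an application, we obtain a bootstrap test that is consistent against every parameter value outside the sharp identified set.

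## 1 Introduction

When two groups of variables are recorded in separate samples, the data reveal their marginal distributions and say nothing about their dependence. A moment condition $\mathbb E_\pi[\phi(X,Y,\theta)]=0$ then identifies only a set of parameter values. Franguridi and Liu (2025), henceforth FL, describe this set through OT problems with costs $u'\phi(x,y,\theta)$, and they add an entropic penalty of size $\varepsilon$ to make these problems tractable.

Their main result (FL, Theorem 6) is a CLT for the empirical regularized value, uniform in $(u,\theta)$. It assumes that $\phi$ has $s>d/2$ bounded derivatives and that $\varepsilon$ is fixed. With $\varepsilon$ fixed, however, the resulting test cannot separate the identified set from a fixed enlargement of it. FL therefore recommend $\varepsilon_n\asymp n^{-1/d}/\log n$ for $d\ge3$ continuous variables, a choice that their CLT does not cover.

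This paper determines how fast $\varepsilon$ may vanish.

First, we bound the difference between the estimation error and its linear approximation. If one marginal has a density bounded above and below on a convex set and $d\ge3$, the difference is of order at most
$$\min\{\varepsilon^{1-d/2}/n,\ n^{-2/d}\},$$
with exponential tails. No twist condition on the cost and no regularity of the optimal coupling is needed.

Second, we deduce a CLT jointly in $(u,\theta,\varepsilon)$ over $\varepsilon\in[\varepsilon_n,1]$. There is no restriction on $\varepsilon_n$ when $d\le3$. When $d\ge4$, we require
$$n\varepsilon_n^{d-2}\to\infty, \tag{1}$$
and we give a model in which (1) is necessary. A Lipschitz gradient replaces the $s>d/2$ derivatives in every dimension.

Third, we show that bootstrap inference remains valid with vanishing regularization. Half-sampling works throughout the range (1), and the ordinary bootstrap works up to a logarithmic factor. Both ranges contain the tuning that FL recommend.

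**Related literature.** For a single cost and fixed $\varepsilon$, CLTs are due to Mena and Niles-Weed (2019), del Barrio et al. (2023), and Goldfeld et al. (2024). González-Sanz and Hundrieser (2023), building on Rigollet and Stromme (2025), allow any bounded measurable cost. Costa and Gunsilius (2026) obtain a CLT for regularized identification bounds, again at fixed regularization. At $\varepsilon=0$, Hundrieser et al. (2024) prove a CLT uniform over costs under a Donsker condition, which holds for smooth costs when $d\le3$. Mordant (2024) lets $\varepsilon$ vanish and derives pointwise limits for potentials and maps, for the quadratic cost and smooth densities.

The closest quantitative result is González-Sanz, Nutz, and Stromme (2026, Theorem 1.2). Improving on Stromme (2023), they bound the bias by a multiple of $\varepsilon^{-(4d+2)}/n$. They need only a Lipschitz cost, but they require both marginals to have densities bounded above and below. Their bound is $o(n^{-1/2})$ when $\varepsilon\gg n^{-1/(8d+4)}$. For $d=4$, this means $\varepsilon\gg n^{-1/36}$, whereas (1) means $\varepsilon\gg n^{-1/2}$. For unrestricted marginals, the quadratic cost, and $d>4$, Leung, Okada, and Wong (2026) show that the minimax error is $\min\{n^{-2/d},\varepsilon^{1-d/4}n^{-1/2}\}$ up to logarithms. This rate is not $O(n^{-1/2})$ when $\varepsilon\to0$, so worst-case bounds do not yield our CLT.

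Our proofs borrow several ideas. Deriving strong concavity of the entropic dual from Prékopa's theorem is due to Delalande (2022); see also Chizat, Delalande, and Vaškevičius (2024) and Kitagawa, Letrouit, and Mérigot (2025). Controlling sampling error by the second moment of the coupling density comes from Rigollet and Stromme (2025) and Stromme (2023). Our partitions are versions of the polyhedral approximation of Dudley (1974) and of Macbeath-region coverings (e.g., Arya, da Fonseca, and Mount, 2017). We count their cells using Minty's parametrization, which Carlier, Pegon, and Tamanini (2023) applied to entropic OT. The new step is to use Prékopa's theorem locally, at every scale between $\varepsilon$ and $1$, and to combine the resulting inequalities by chaining.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses two examples. Section 5 concludes, and Appendix A contains the proofs.

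## 2 Setup and partial identification

Let $X\sim\mu$ and $Y\sim\nu$ be random vectors in $\mathbb R^d$, let $\phi$ take values in $\mathbb R^p$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^p$. For $\varepsilon\ge0$, define
$$c_{\theta,\varepsilon}(u)=\min_{\pi\in\Pi(\mu,\nu)}\Big\{\mathbb E_\pi[u'\phi(X,Y,\theta)]+\varepsilon\operatorname{KL}(\pi\,\|\,\mu\otimes\nu)\Big\},\qquad D_\varepsilon(\theta)=\max_{u\in\mathbb B}c_{\theta,\varepsilon}(u),$$
where $\Pi(\mu,\nu)$ is the set of couplings.

**Assumption 1.** There are constants $M<\infty$ and $\beta\in(0,1]$ such that the following hold.

1. $\Theta\subset\mathbb R^k$ is compact, and $\mu,\nu$ are concentrated on compact convex sets $\mathcal X,\mathcal Y\subset\mathbb R^d$.
2. For each $\theta$, the function $\phi(\cdot,\cdot,\theta)$ and its Jacobian are bounded in norm by $M$ on $\mathcal X\times\mathcal Y$, and the Jacobian is $M$-Lipschitz.
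3. $\|\phi(x,y,\theta)-\phi(x,y,\tilde\theta)\|\le M\|\theta-\tilde\theta\|^\beta$ for all $x,y,\theta,\tilde\theta$.

By FL (Theorems 1 and 3), the sharp identified set is $\Theta_I=\{\theta\in\Theta:D_0(\theta)=0\}$, and for $\varepsilon\in[0,1]$,
$$0\le D_\varepsilon(\theta)-D_0(\theta)\le r(\varepsilon):=d\varepsilon\log(1/\varepsilon)+C_0\varepsilon, \tag{2}$$
where $C_0$ is explicit and $r(0)=0$. We use these two facts only in Corollary 1.

The regularization parameter ranges over $[\underline\varepsilon,1]$, and we write
$$\tau=(u,\theta,\varepsilon)\in\mathcal T:=\mathbb B\times\Theta\times[\underline\varepsilon,1].$$

**Assumption 2.** One of the following holds.

- **(A)** $\underline\varepsilon>0$.
- **(B)** $\underline\varepsilon=0$, and $\mu$ has a Lebesgue density with values in $[1/M,M]$ on $\mathcal X$.

Case (A) is the setting of FL. Case (B) is our main interest. Neither restricts $\nu$.

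For $\varepsilon>0$, let $(f_\tau,g_\tau)$ be the optimal dual potentials for $c_{\theta,\varepsilon}(u)$, normalized by $\int f_\tau\,d\mu=0$; see Appendix A.1. Proposition 6 shows that they are Hölder continuous in $\tau$. In case (B), they converge as $\varepsilon\downarrow0$ to optimal potentials of the unregularized problem, and this limit defines them at $\varepsilon=0$.

## 3 Estimation and inference

We observe independent i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with $n\ge3$. Replacing $\mu,\nu$ by the empirical measures $\hat\mu,\hat\nu$ defines $\hat c_{\theta,\varepsilon}(u)$ and $\hat D_\varepsilon(\theta)$.

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $d,p,M,\beta,\mathcal X,\mathcal Y,\Theta$ and, in case (A), on $\underline\varepsilon$. In particular, it does not depend on $\nu$, $\tau$, or $n$.

### 3.1 Estimation

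Define the linearization error
$$R(\tau)=\hat c_{\theta,\varepsilon}(u)-c_{\theta,\varepsilon}(u)-\int f_\tau\,d(\hat\mu-\mu)-\int g_\tau\,d(\hat\nu-\nu).$$
With $\bar d=\max\{d,3\}$, let
$$a_n(\varepsilon)=\min\big\{\varepsilon^{1-\bar d/2}/n,\ n^{-2/\bar d}\big\},\qquad a_n(0)=n^{-2/\bar d}.$$

**Theorem 1 (Uniform linearization).** *Under Assumptions 1 and 2, with probability at least $1-C/n$,*
$$|R(\tau)|\le C\Big(a_n(\varepsilon)+\frac{\log n}{n}\Big)\quad\text{for all }\tau\in\mathcal T.$$
*Moreover, $0\le\mathbb E\,\hat c_{\theta,\varepsilon}(u)-c_{\theta,\varepsilon}(u)\le Ca_n(\varepsilon)$ for all $\tau\in\mathcal T$.*

*Proof.* See Appendix A.2.

### 3.2 Inference

Let $\mathbb G_n(\tau)=\sqrt n\,(\hat c_{\theta,\varepsilon}(u)-c_{\theta,\varepsilon}(u))$. The next theorem is our main result.

**Theorem 2 (Uniform CLT with vanishing regularization).** *Let Assumptions 1 and 2 hold, and let $\varepsilon_n\in[\underline\varepsilon,1]$ converge to $\underline\varepsilon$. If $d\ge4$, suppose that $n\varepsilon_n^{d-2}\to\infty$. Then*
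$$\mathbb G_n(u,\theta,\varepsilon\vee\varepsilon_n)\rightsquigarrow\mathbb G(u,\theta,\varepsilon)\quad\text{in }C(\mathcal T),$$
*where $\mathbb G$ is a tight centered Gaussian process with covariance*
$$\operatorname{Cov}(\mathbb G(\tau),\mathbb G(\tilde\tau))=\operatorname{Cov}_\mu(f_\tau,f_{\tilde\tau})+\operatorname{Cov}_\nu(g_\tau,g_{\tilde\tau}).$$
*In particular, in case (B),*
$$\sqrt n\,\big(\hat c_{\theta,\varepsilon_n}(u)-c_{\theta,\varepsilon_n}(u)\big)\rightsquigarrow\mathbb G(u,\theta,0)\quad\text{in }C(\mathbb B\times\Theta).$$

*Proof.* See Appendix A.3.

**Remark 1.** Case (A) with $\varepsilon_n=\underline\varepsilon$ gives the conclusion of FL's Theorem 6 for arbitrary marginals. Assumption 1.2 is weaker than their smoothness condition for every $d\ge2$, and slightly stronger for $d=1$. Assumption 1.3 is not among their hypotheses. It quantifies the continuity in $\theta$ that is implicit in a limit theorem in $C(\mathbb B\times\Theta)$.

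Neither the bias bound for $d\ge3$ nor condition (1) can be improved, even for analytic costs and uniform marginals.

**Theorem 3 (Sharpness).** *Let $d\ge3$, let $\mu=\nu$ be uniform on $[0,1]^d$, and let*
$$\phi(x,y,\theta)=x_1+\sum_{i=1}^d\sin^2\big(\pi(x_i-y_i)\big)-\theta.$$
*Then, for all $n$ and all $\varepsilon\in[0,1]$,*
$$\mathbb E\,\hat c_{\theta,\varepsilon}(1)-c_{\theta,\varepsilon}(1)\ge a_n(\varepsilon)/C.$$
*If $d\ge4$ and $\varepsilon_n\to0$, then $\mathbb G_n(1,\theta,\varepsilon_n)$ converges in distribution to a mean-zero limit if and only if $n\varepsilon_n^{d-2}\to\infty$.*

*Proof.* See Appendix A.4.

We now test $H_0:\theta\in\Theta_I$. Resample the two samples independently, in one of two ways. *Half-sampling* draws $\lfloor n/2\rfloor$ observations without replacement, and the *ordinary bootstrap* draws $n$ with replacement. Let $\hat c^*$ be the resulting OT value, and set
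$$\mathbb G_n^*(\tau)=\sqrt n\,\big(\hat c^*_{\theta,\varepsilon}(u)-\hat c_{\theta,\varepsilon}(u)\big).$$

As in FL, who adapt Fang and Santos (2019), take $\iota_n\downarrow0$ with $\sqrt n\,\iota_n\to\infty$ and define
$$\hat U_n(\theta)=\{u\in\mathbb B:\hat c_{\theta,\varepsilon_n}(u)\ge\hat D_{\varepsilon_n}(\theta)-\iota_n\}.$$
For $\alpha\in(0,1)$, let $\hat q(\theta)$ be the conditional $(1-\alpha)$ quantile of $\max_{u\in\hat U_n(\theta)}\mathbb G_n^*(u,\theta,\varepsilon_n)$. The confidence region is
$$\mathrm{CR}_n=\big\{\theta\in\Theta:\sqrt n\,(\hat D_{\varepsilon_n}(\theta)-r(\varepsilon_n))\le\hat q(\theta)+\eta\big\}.$$
Here $\eta>0$ is an arbitrarily small constant that accommodates degenerate limits, as in Andrews and Shi (2013).

**Corollary 1 (Bootstrap inference).** *Let the assumptions of Theorem 2 hold. If the ordinary bootstrap is used and $d\ge4$, suppose also that $n\varepsilon_n^{d-2}/\log^2n\to\infty$. Then:*

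1. *Conditionally on the data, $\mathbb G_n^*(u,\theta,\varepsilon\vee\varepsilon_n)\rightsquigarrow\mathbb G$ in $C(\mathcal T)$, in probability.*
2. *$\liminf_n\inf_{\theta\in\Theta_I}\Pr(\theta\in\mathrm{CR}_n)\ge1-\alpha$.*
3. *$\sup_{\theta\in\mathrm{CR}_n}D_0(\theta)\le r(\varepsilon_n)+O_p(n^{-1/2})$. In case (B), every $\theta\notin\Theta_I$ is therefore rejected with probability tending to one.*

*Proof.* See Appendix A.5.

**Remark 2.** For $d\ge4$, the choice $\varepsilon_n\asymp n^{-1/d}/\log n$ gives $n\varepsilon_n^{d-2}\asymp n^{2/d}/\log^{d-2}n$. In case (B), it is thus admissible for both resampling schemes.

## 4 Illustrative examples

### 4.1 Vector autoregression with repeated cross-sections

Let $X$ and $Y$ be a household's characteristics in two consecutive periods, observed in separate surveys. A first-order autoregression with coefficient matrix $\theta$ gives $\phi(x,y,\theta)=\operatorname{vec}((y-\theta x)x')$. If $u=\operatorname{vec}(U)$, the cost is $y'Ux$ plus a function of $x$.

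The ball $\mathbb B$ contains matrices $U$ of every rank, so no twist condition can hold uniformly in $u$. Theorem 2 still applies when the first-period distribution satisfies (B). The second-period distribution may have atoms or gaps in its support.

### 4.2 Binary outcomes

Some condition on the marginals is needed when $\underline\varepsilon=0$. Let $\mu=\nu$ be Bernoulli$(1/2)$, let $\phi=(x-y)^2-\theta$, and let $\varepsilon_n=o(n^{-1/2})$. The Kullback–Leibler term never exceeds $\log2$, so
$$\mathbb G_n(1,\theta,\varepsilon_n)=\sqrt n\,|\bar X-\bar Y|+o(1)\rightsquigarrow|N(0,1/2)|,$$
which is not Gaussian.

## 5 Conclusion

The uniform CLT of FL extends to vanishing regularization when one marginal has a density bounded above and below on a convex set. In dimension $d\ge4$, the range in which it holds for all such models is exactly $n\varepsilon_n^{d-2}\to\infty$. When both marginals have discrete components, as in FL's panel logit application, our results cover only regularization bounded away from zero. Section 4.2 shows that a complete theory for that case must allow non-Gaussian limits.

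## Appendix A. Proofs of theoretical results

### A.1 Notation and standard facts

Write $\mu f=\int f\,d\mu$ and $(f\oplus g)(x,y)=f(x)+g(y)$. Let $[s]_t=\min\{|s|,t\}$, which is subadditive in $s$, and let $\psi(s)=e^s-1-s$. Since $\psi(s)\ge\frac13\min\{s^2,|s|\}$,
$$[s]_t^2\le3t\varepsilon\,\psi(s/\varepsilon)\qquad\text{whenever }t\ge\varepsilon>0. \tag{3}$$

**Reduction to concave costs.** Replace the cost by
$$h(x,y)=u'\phi(x,y,\theta)-\tfrac M2\big(\|x\|^2+\|y\|^2\big).$$
This shifts the potentials by functions that do not depend on $\tau$, and it leaves $R(\tau)$ unchanged. For a constant $L\le C$, we have $|h|\le L$, and $h$ is concave and $L$-Lipschitz in each argument. Let $S(\mu,\nu)$ denote the regularized OT value for $h$.

**Duality.** Let $\mathcal F$ and $\mathcal G$ be the sets of concave $L$-Lipschitz functions on $\mathcal X$ and $\mathcal Y$. For $\varepsilon>0$ and bounded measurable $f,g$, define
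$$T_\nu g(x)=-\varepsilon\log\int e^{(g(y)-h(x,y))/\varepsilon}d\nu(y),\qquad T_\mu f(y)=-\varepsilon\log\int e^{(f(x)-h(x,y))/\varepsilon}d\mu(x).$$
By Hölder's inequality, $T_\nu g(x)$ is jointly concave in $(g,x)$, and $T_\mu f(y)$ is jointly concave in $(f,y)$. Also, $T_\nu g\in\mathcal F$ and $T_\mu f\in\mathcal G$.

The following facts hold for any marginals (Nutz, 2021, Theorems 4.2 and 4.7). There is a unique pair of optimal potentials with $f_0=T_\nu g_0$, $g_0=T_\mu f_0$, and $\mu f_0=0$. The optimal coupling $\pi$ has density $\rho_0=e^{(f_0\oplus g_0-h)/\varepsilon}$ with respect to $\mu\otimes\nu$. Finally,
$$S(\mu,\nu)=\mu f_0+\nu g_0=\max_g\{\mu T_\nu g+\nu g\}=\max_f\{\mu f+\nu T_\mu f\}. \tag{4}$$

Define the dual gap
$$\Delta(f,g)=\varepsilon\int\psi\Big(\frac{(f-f_0)\oplus(g-g_0)}{\varepsilon}\Big)d\pi.$$
If $f=T_\nu g$ or $g=T_\mu f$, the exponential term integrates to one, and hence
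$$\Delta(f,g)=S(\mu,\nu)-\mu f-\nu g.$$
For $\delta>0$, let
$$\mathcal K_\delta=\big\{(f,g)\in\mathcal F\times\mathcal G:\ \mu f=0,\ \ \Delta(f,g)\le\delta,\ \ f=T_\nu g\text{ or }g=T_\mu f\big\}.$$
The normalization and the bounds on $h$ give a constant $t_0\in[1,C]$, independent of $\delta$, such that $\|f\|_\infty,\|g\|_\infty\le t_0/2$ on $\mathcal K_\delta$. Put $t_j=2^{-j}t_0$.

**Cited results.** Besides the Bernstein, symmetrization, contraction, and Efron–Stein inequalities, we use the following.

- *Prékopa (1973).* If $H(\lambda,x)$ is jointly concave and $A$ is convex, then $\lambda\mapsto\log\int_Ae^{H(\lambda,x)}dx$ is concave.
- *Bronshtein's bound* (van der Vaart and Wellner, 1996, Corollary 2.7.10). A uniformly bounded, uniformly Lipschitz class of concave functions on a compact convex subset of $\mathbb R^d$ can be covered by $\exp(Ct^{-d/2})$ sets of sup-norm diameter at most $t$.
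- *Talagrand's inequality* (Massart, 2000, Theorem 3). Let $Z=\sup_a|\sum_i\xi_i(a)|$ for independent, centered, separable processes with $|\xi_i|\le b$ and $\sum_i\operatorname{Var}\xi_i(a)\le\sigma^2$. Then $Z\le2\mathbb EZ+C\sigma\sqrt z+Cbz$ with probability at least $1-e^{-z}$.

All function classes below are separable in the sup norm.

### A.2 Proof of Theorem 1

For use in Corollary 1, we allow weighted empirical measures $\hat\mu=\sum_iw_i\delta_{X_i}$ and $\hat\nu=\sum_i\tilde w_i\delta_{Y_i}$. Each set of weights is nonrandom, sums to one, and lies in $[0,1/m]$ for some $m\in[1,n]$. We show that, with probability at least $1-C/n$,
$$|R(\tau)|\le C\Big(a_m(\varepsilon)+\frac{\log n}{m}\Big)\quad\text{for all }\tau\in\mathcal T. \tag{5}$$
The argument uses Propositions 5 and 6 below.

Every coupling of $\hat\mu$ and $\hat\nu$ has Kullback–Leibler term at most $\log n$. Hence $\hat c_{\theta,\varepsilon}(u)$ is $(\log n)$-Lipschitz in $\varepsilon$. It is also 1-Lipschitz in the cost for the sup norm. Together with (4) and Proposition 6, this gives, for some $\beta_1>0$,
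$$|R(\tau)-R(\tilde\tau)|\le C\log n\,\|\tau-\tilde\tau\|^{\beta_1}.$$

Consequently, there is a nonrandom grid of at most $n^C$ points, all with positive regularization, such that each $\tau$ has a grid point $\tilde\tau$ with $\tilde\varepsilon\ge\varepsilon$ and $|R(\tau)-R(\tilde\tau)|\le1/n$. Apply Proposition 5 at every grid point with $z=C\log n$. Since $a_m$ is nonincreasing, a union bound gives (5).

For the bias, take $m=n$ and note that $\mathbb E\hat c_{\theta,\varepsilon}(u)-c_{\theta,\varepsilon}(u)=\mathbb ER(\tau)$. Integrating the tail bound of Proposition 5 and using $a_n\ge1/n$ gives the upper bound. In decomposition (13) below, the first two terms are nonnegative and the third has mean zero, which gives the lower bound. The case $\varepsilon=0$ follows by continuity. ∎

In Propositions 1–5, we fix $\tau\in\mathcal T$ with $\varepsilon>0$. The first proposition does not use Assumption 2.

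**Proposition 1.** *Let $g$ be bounded and measurable, and set $\rho=e^{(T_\nu g\oplus g-h)/\varepsilon}$ and $\bar\rho(y)=\int\rho(x,y)\,d\mu(x)$. Then*
$$\iint\frac{\rho(x,y)^2}{\bar\rho(y)}\,d\mu(x)\,d\nu(y)\le C\varepsilon^{-d/2}.$$
*The same holds with the roles of the two marginals exchanged.*

*Proof.* Extend $h(\cdot,y)$ to $\mathbb R^d$ by $x\mapsto\max_{\tilde x\in\mathcal X}\{h(\tilde x,y)-L\|x-\tilde x\|\}$. The extension is concave and $L$-Lipschitz, so $F=-T_\nu g$ is convex and $L$-Lipschitz on $\mathbb R^d$. Its proximal map
$$P(\zeta)=\arg\min_v\{F(v)+\|v-\zeta\|^2/2\}$$
is 1-Lipschitz and satisfies $\zeta-P(\zeta)\in\partial F(P(\zeta))$.

**Step 1: A log-concave measure centered at each point.** Put $s=\sqrt\varepsilon$ and tile $\mathbb R^d$ by half-open cubes of side $s$. For $x\in\mathcal X$, let $U_x$ be the closed ball of radius $3\sqrt d\,s$ around the center of the cube containing $x$. It contains the closed ball of radius $2\sqrt d\,s$ around $x$.

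Let $q_x$ minimize the strictly convex, coercive function
$$q\mapsto\log\int_{U_x}e^{(q'(v-x)-F(v))/\varepsilon}dv.$$
The map $x\mapsto q_x$ is continuous on each cube. Define $H_x(v)=F(v)-q_x'v-\min_{\tilde v\in U_x}\{F(\tilde v)-q_x'\tilde v\}$, and let $\gamma_x$ be the probability measure on $U_x$ with density proportional to $e^{-H_x/\varepsilon}$. By the first-order condition for $q_x$, the mean of $\gamma_x$ is $x$.

We recall a standard bound for log-concave measures. Let $v_0\in U_x$ satisfy $H_x(v_0)=0$. By convexity,
$$\lambda^d\int_{U_x}e^{-\lambda H_x(v)}dv=\int_{\lambda(U_x-v_0)}e^{-\lambda H_x(v_0+v/\lambda)}dv$$
is nondecreasing in $\lambda>0$. Taking the logarithmic derivative at $\lambda=1/\varepsilon$ and using Jensen's inequality gives
$$0\le H_x(x)\le\gamma_xH_x\le d\varepsilon. \tag{6}$$

**Step 2: A partition of $\mathcal X$.** Fix a second tiling by cubes of side $s/(10d)$. Place $x,\tilde x$ in the same cell if they share a cube of the first tiling and $q_x,q_{\tilde x}$ share a cube of the second.

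For such points, $U_x=U_{\tilde x}$, and the oscillation of $v\mapsto(q_x-q_{\tilde x})'v/\varepsilon$ on this ball is at most $0.6<\log2$. Hence $\gamma_{\tilde x}\le2\gamma_x$, so $2\gamma_x-\gamma_{\tilde x}$ is a probability measure with mean $2x-\tilde x$. By Jensen's inequality and (6),
$$H_x(2x-\tilde x)+H_x(\tilde x)\le(2\gamma_x-\gamma_{\tilde x})H_x+\gamma_{\tilde x}H_x\le2d\varepsilon.$$
Since $H_x(x)\ge0$ and $F-H_x$ is affine,
$$F(2x-\tilde x)-2F(x)+F(\tilde x)\le2d\varepsilon. \tag{7}$$

**Step 3: Counting the cells.** Let $\zeta_x=x+q_x$. The point $P(\zeta_x)$ minimizes the convex function $H_x(v)+\|v-x\|^2/2$. This function is at most $d\varepsilon$ at $x$ and at least $2d\varepsilon$ on the sphere of radius $2\sqrt d\,s$ around $x$. Hence
$$\|P(\zeta_x)-x\|\le2\sqrt d\,s.$$
Also, $\|\zeta_x-P(\zeta_x)\|\le L$. All the $\zeta_x$ therefore lie in a ball of radius $C$, which we cover by $Cs^{-d}$ sets of diameter $s$.

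If $\zeta_x$ and $\zeta_{\tilde x}$ lie in the same set, then $\|x-\tilde x\|\le Cs$ because $P$ is 1-Lipschitz, and so $\|q_x-q_{\tilde x}\|\le Cs$. Each covering set thus accounts for at most $C$ cells. There are at most $C\varepsilon^{-d/2}$ cells in total.

**Step 4: Conclusion.** Let $A$ be a cell with $\mu(A)>0$, and let $\mu_A=\mu(\cdot\mid A)$. By Jensen's inequality,
$$\frac1{\bar\rho(y)}\le\frac1{\mu(A)}\int\frac{d\mu_A(\tilde x)}{\rho(\tilde x,y)}.$$
The contribution of $A$ to the double integral is therefore at most $\sup_{x,\tilde x\in A}\int\rho(x,y)^2/\rho(\tilde x,y)\,d\nu(y)$. Concavity gives $2h(x,y)-h(\tilde x,y)\ge h(2x-\tilde x,y)$, so by (7),
$$\int\frac{\rho(x,y)^2}{\rho(\tilde x,y)}\,d\nu(y)\le e^{(F(2x-\tilde x)-2F(x)+F(\tilde x))/\varepsilon}\le e^{2d}.$$
Summing over the cells proves the bound. The hypotheses used are symmetric in the two marginals. ∎

The next proposition localizes the argument of Delalande (2022). It shows that, apart from $O(t^{-d/2})$ directions, the dual objective has curvature at least of order $1/t$.

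**Proposition 2.** *For each $t\in[\varepsilon,t_0]$, there is a partition of $\mathcal X$, up to $\mu$-null sets, into at most $Ct^{-d/2}$ cells with the following property. For every bounded measurable pair $(f,g)$, some function $v$ that is constant on each cell satisfies*
$$\int[f-f_0-v]_t^2\,d\mu\le Ct\,\Delta(f,g).$$
*For $t=t_0$, a single cell suffices.*

*Proof.* By (3),
$$\int[(f-f_0)\oplus(g-g_0)]_t^2\,d\pi\le3t\,\Delta(f,g). \tag{8}$$
In case (A), $\rho_0\ge1/C$. By Fubini's theorem, the claim then holds with a single cell and $v=g_0(y)-g(y)$ for a suitable $y$. We turn to case (B).

**Step 1: Convex cells on which $f_0$ is nearly affine.** Extend $F=-f_0$ and define $P$ as in Proposition 1. For each $\zeta$, the affine function
$$\ell_\zeta(x)=F(P(\zeta))+(\zeta-P(\zeta))'(x-P(\zeta))$$
lies below $F$. If $q\in\partial F(x)$, then $\|q\|\le L$ and
$$F(x)-\ell_\zeta(x)\le(q-\zeta+P(\zeta))'(x-P(\zeta))\le\tfrac14\|x+q-\zeta\|^2.$$

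Let $\zeta$ range over a $\sqrt t$-net of the $L$-neighborhood of $\mathcal X$. This yields at most $Ct^{-d/2}$ distinct affine functions whose maximum is within $t$ of $F$ on $\mathcal X$. As cells, take the subsets of $\mathcal X$ on which each of them attains the maximum, discarding null sets.

The cells are convex and overlap only in null sets. On each cell $A$, there is an affine $\ell$ with $-t\le f_0+\ell\le0$. For $t=t_0$, take instead $A=\mathcal X$ and $\ell=-\max_{\mathcal X} f_0$.

**Step 2: Splitting the gap.** Let $\pi_x=\rho_0(x,\cdot)\nu$, and define
$$\xi(x)=T_\nu g(x)-f_0(x)=-\varepsilon\log\pi_xe^{(g-g_0)/\varepsilon},\qquad J(x)=-\xi(x)-\pi_x(g-g_0).$$
Jensen's inequality gives $J\ge0$. Integrating first over $y$ in the definition of $\Delta$ gives
$$\Delta(f,g)=\mu J+\varepsilon\int\psi\Big(\frac{f-T_\nu g}{\varepsilon}\Big)d\mu. \tag{9}$$

**Step 3: Prékopa's theorem on a cell.** The function
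$$\Lambda(\lambda)=\log\int_A\exp\Big(\frac{T_\nu(g_0+\lambda(g-g_0))(x)+\ell(x)}{t}\Big)dx$$
is concave. Let $\gamma$ be the probability measure on $A$ with density proportional to $e^{(f_0+\ell)/t}$. The inequality $\Lambda(1)-\Lambda(0)\le\Lambda'(0)$ reads $\log\gamma e^{\xi/t}\le\gamma(\xi+J)/t$. With $v_A=\gamma\xi$, this is
$$\log\Big(1+\int\psi\Big(\frac{\xi-v_A}{t}\Big)d\gamma\Big)\le\frac{\gamma J}{t}.$$

Put $b=t^{-2}\int[\xi-v_A]_t^2\,d\gamma\le1$. By (3) with $\varepsilon$ replaced by $t$, the left side is at least $\log(1+b/3)\ge b/4$. The density of $\gamma$ with respect to $\mu(\cdot\mid A)$ lies between $1/(eM^2)$ and $eM^2$. Therefore,
$$\int_A[\xi-v_A]_t^2\,d\mu\le Ct\int_AJ\,d\mu.$$
Finally, write $f-f_0-v_A=(f-T_\nu g)+(\xi-v_A)$. Bound the first term by (3), sum over the cells, and apply (9). ∎

**Proposition 3.** *Let $\delta>0$. For the indices $j\ge0$ with $t_j\ge\varepsilon$, there are nested partitions $\mathcal Q_j$ of $\mathcal K_\delta$ with $\mathcal Q_0=\{\mathcal K_\delta\}$ and $\log|\mathcal Q_j|\le Ct_j^{-d/2}$, such that any two pairs in the same element of $\mathcal Q_j$ satisfy*
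$$\|f-\tilde f\|_\infty\vee\|g-\tilde g\|_\infty\le t_j,\qquad\|f-\tilde f\|_{L^2(\mu)}+\|g-\tilde g\|_{L^2(\nu)}\le C\sqrt{t_j\delta}.$$

*Proof.* Let $E_j$ be the orthogonal projection in $L^2(\mu)$ onto the functions that are constant on the cells of Proposition 2 with $t=t_j$. Its rank is at most $Ct_j^{-d/2}$.

**Step 1: The component outside the range of $E_j$.** Take two pairs in $\mathcal K_\delta$ with $\|f-\tilde f\|_\infty\le t_j$, and let $\omega=f-\tilde f$. Applying Proposition 2 to both pairs gives a cellwise constant $v$ with $\int[\omega-v]_{t_j}^2d\mu\le Ct_j\delta$.

Truncating $v$ to $[-t_j,t_j]$ does not increase $|\omega-v|$, and afterwards $|\omega-v|\le2[\omega-v]_{t_j}$. Thus, for a constant $C_1$ that does not depend on $j$,
$$\|\omega-E_j\omega\|_{L^2(\mu)}\le C_1\sqrt{t_j\delta}. \tag{10}$$

**Step 2: Induction on $j$.** We construct $\mathcal Q_j$ so that, within each element, the sup-norm bounds hold and $\|f-\tilde f\|_{L^2(\mu)}\le2C_1\sqrt{t_j\delta}$. For $j=0$, this follows from (10), because $E_0\omega=\mu\omega=0$.

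Given $\mathcal Q_{j-1}$, use Bronshtein's bound to split each element into $\exp(Ct_j^{-d/2})$ sets on which the sup-norm bounds hold at level $j$. On each of these sets, the functions $E_jf$ have $L^2(\mu)$ diameter at most $2\sqrt2\,C_1\sqrt{t_j\delta}$ and lie in a space of dimension at most $Ct_j^{-d/2}$.

By the volumetric covering bound, a further split into $\exp(Ct_j^{-d/2})$ sets reduces this diameter to $C_1\sqrt{t_j\delta}$. Adding (10) completes the induction. Moreover, $\log|\mathcal Q_j|\le C\sum_{i\le j}t_i^{-d/2}\le Ct_j^{-d/2}$.

**Step 3: The second potential.** Within an element of $\mathcal Q_j$, the function $(f-\tilde f)\oplus(g-\tilde g)$ is bounded by $2t_j$. Applying (8) to both pairs shows that its $L^2(\pi)$ norm is at most $4\sqrt{3t_j\delta}$. The marginals of $\pi$ are $\mu$ and $\nu$, so the triangle inequality gives the bound on $\|g-\tilde g\|_{L^2(\nu)}$. ∎

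**Proposition 4.** *Let $z\ge1$ and $b_m=a_m(\varepsilon)+z/m$. With probability at least $1-3e^{-z}$,*
$$0\le S(\hat\mu,\nu)-S(\mu,\nu)-(\hat\mu-\mu)f_0\le Cb_m,$$
*and the optimal potentials $(\hat f,\hat g)$ for $(\hat\mu,\nu)$ satisfy $\Delta(\hat f,\hat g)\le Cb_m$. The lower bound holds surely. The analogous statements hold for $(\mu,\hat\nu)$.*

*Proof.* Fix $\delta>0$, and let $\mathcal K$ consist of the pairs in $\mathcal K_\delta$ with $f=T_\nu g$. We first show that, with probability at least $1-3e^{-z}$,
$$\sup_{(f,g)\in\mathcal K}|(\hat\mu-\mu)(f-f_0)|\le C\big(\sqrt{\delta b_m}+b_m\big). \tag{11}$$

**Step 1: Coarse scales.** Let $\kappa=\max\{\varepsilon,m^{-2/\bar d}\}$, so that $a_m(\varepsilon)=\kappa^{1-\bar d/2}/m$. Choose $N$ with $\kappa\le t_N<2\kappa$. Restrict $\mathcal Q_0,\dots,\mathcal Q_N$ to $\mathcal K$ and pick a representative of each nonempty element, taking $(f_0,g_0)$ at level zero. For a given pair, let $f^{(j)}$ be the first component of its level-$j$ representative.

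Set $z_j=z+j+\log|\mathcal Q_j|\le z+Ct_j^{-\bar d/2}$. Since $\bar d>2$, summing geometric series gives
$$\sum_{j=0}^N\Big(\sqrt{\frac{\delta t_jz_j}{m}}+\frac{t_jz_j}{m}\Big)\le C\big(\sqrt{\delta b_m}+b_m\big). \tag{12}$$

There are at most $|\mathcal Q_j|$ differences $f^{(j)}-f^{(j-1)}$. By Proposition 3, each has sup norm at most $2t_j$ and variance at most $Ct_j\delta$. The weights satisfy $w_i\le1/m$ and $\sum_iw_i^2\le1/m$.

Bernstein's inequality therefore bounds each $|(\hat\mu-\mu)(f^{(j)}-f^{(j-1)})|$ by $C$ times the $j$th summand in (12), except with probability $2e^{-z_j}$. By a union bound, with probability at least $1-2e^{-z}$, inequality (11) holds with $f^{(N)}$ in place of $f$.

**Step 2: The finest scale.** If $\kappa=m^{-2/\bar d}$, then $|(\hat\mu-\mu)(f-f^{(N)})|\le4\kappa=4a_m(\varepsilon)$, and (11) follows.

Otherwise, $\kappa=\varepsilon$. Fix an element $Q$ of the restricted $\mathcal Q_N$, with representative $(f_1,g_1)$. Let $\rho_1=e^{(f_1\oplus g_1-h)/\varepsilon}$ and $\bar\rho_1(y)=\int\rho_1(x,y)\,d\mu(x)$. For $(f,g)\in Q$, put $\chi=e^{(g-g_1)/\varepsilon}-1$. Then $e^{-2}\le1+\chi\le e^2$, Proposition 3 gives $\nu\chi^2\le C\delta/\varepsilon$, and
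$$f(x)-f_1(x)=-\varepsilon\log\Big(1+\int\chi(y)\rho_1(x,y)\,d\nu(y)\Big).$$

The squared Hellinger distance is at most the Kullback–Leibler divergence, so
$$\iint(\sqrt{\rho_1}-\sqrt{\rho_0})^2\,d\mu\,d\nu\le\int\log\frac{\rho_0}{\rho_1}\,d\pi=\frac{\Delta(f_1,g_1)}{\varepsilon}\le\frac\delta\varepsilon.$$
Since $\rho_1\le2\rho_0+2(\sqrt{\rho_1}-\sqrt{\rho_0})^2$ and $\chi$ is bounded, we obtain $\int\chi^2\bar\rho_1\,d\nu\le C\delta/\varepsilon$.

Let $\sigma_i$ be independent random signs. Each $\rho_1(x,\cdot)\nu$ is a probability measure, and the logarithm is Lipschitz on $[e^{-2},e^2]$. Symmetrization, contraction, the Cauchy–Schwarz inequality, and Proposition 1 therefore give
$$
\begin{aligned}
\mathbb E\sup_Q|(\hat\mu-\mu)(f-f_1)|
&\le C\varepsilon\,\mathbb E\sup_Q\Big|\int\chi(y)\sum_i\sigma_iw_i\rho_1(X_i,y)\,d\nu(y)\Big|\\
&\le C\sqrt{\varepsilon\delta}\,\Big(\frac1m\iint\frac{\rho_1^2}{\bar\rho_1}\,d\mu\,d\nu\Big)^{1/2}\\
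&\le C\sqrt{\delta\,\varepsilon^{1-d/2}/m}\ \le\ C\sqrt{\delta b_m}.
\end{aligned}
$$
By Talagrand's inequality and Proposition 3, the supremum is at most twice its mean plus $C$ times the $N$th summand in (12), except with probability $e^{-z_N}$. A union bound over $Q$ proves (11).

**Step 3: Localization by concavity.** Take $\delta=C_2b_m$, with $C_2$ so large that the right side of (11) is at most $\delta/2$, and work on the event (11). Define
$$\Gamma(g)=\hat\mu T_\nu g+\nu g-\hat\mu f_0-\nu g_0=(\hat\mu-\mu)(T_\nu g-f_0)-\Delta(T_\nu g,g).$$
This functional is concave, vanishes at $g_0$, and is maximized at $\hat g$. By (4),
$$\Gamma(\hat g)=S(\hat\mu,\nu)-S(\mu,\nu)-(\hat\mu-\mu)f_0\ge0.$$

Both terms in the last expression for $\Gamma$ are unchanged when a constant is added to $g$. Hence (11) applies to every $g\in\mathcal G$ with $\Delta(T_\nu g,g)\le\delta$.

Suppose that $\Delta(T_\nu\hat g,\hat g)>\delta$. By continuity, some $g\in\mathcal G$ on the segment from $g_0$ to $\hat g$ has $\Delta(T_\nu g,g)=\delta$. Then (11) gives $\Gamma(g)\le-\delta/2$, whereas concavity gives $\Gamma(g)\ge0$. This contradiction shows that $\Delta(\hat f,\hat g)\le\delta$, since $\hat f=T_\nu\hat g$. Applying (11) once more gives $\Gamma(\hat g)\le\delta/2$.

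For $(\mu,\hat\nu)$, repeat the argument with the pairs in $\mathcal K_\delta$ that satisfy $g=T_\mu f$. Only Propositions 1 and 3 were used, and both apply equally to the two potentials. ∎

**Proposition 5.** *For $z\ge1$, we have $|R(\tau)|\le C(a_m(\varepsilon)+z/m)$ with probability at least $1-8e^{-z}$.*

*Proof.* Let $(\tilde f,\tilde g)$ be the optimal potentials for $(\mu,\hat\nu)$, with $\mu\tilde f=0$. Then
$$
\begin{aligned}
R(\tau)={}&\big[S(\mu,\hat\nu)-S(\mu,\nu)-(\hat\nu-\nu)g_0\big]\\
&+\big[S(\hat\mu,\hat\nu)-S(\mu,\hat\nu)-(\hat\mu-\mu)\tilde f\big]\\
&+(\hat\mu-\mu)(\tilde f-f_0).
\end{aligned}\tag{13}
$$
By Proposition 4, except with probability $3e^{-z}$, the first term is at most $Cb_m$ and $(\tilde f,\tilde g)\in\mathcal K_{Cb_m}$. On this event, Proposition 3 with $j=0$ gives $\|\tilde f-f_0\|_{L^2(\mu)}^2\le Cb_m$.

Now condition on the $Y$ sample. The constants in Proposition 4 do not depend on the second marginal, so we may apply it with $\hat\nu$ in place of $\nu$. It bounds the second term by $Cb_m$, except with probability $3e^{-z}$.

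On the first event, Bernstein's inequality bounds the absolute value of the third term by $C(\sqrt{b_mz/m}+z/m)\le Cb_m$, except with probability $2e^{-z}$. ∎

**Proposition 6.** *There is $\beta_1>0$, depending only on $\beta$ and $d$, such that for all $\tau,\tilde\tau\in\mathcal T$ with positive regularization,*
$$\|f_\tau-f_{\tilde\tau}\|_\infty+\|g_\tau-g_{\tilde\tau}\|_\infty\le C\|\tau-\tilde\tau\|^{\beta_1}.$$
*In case (B), the continuous extension to $\varepsilon=0$ consists of optimal potentials for the unregularized problem.*

*Proof.* **Step 1: Continuity of the transform.** Fix $f\in\mathcal F$ and $y$, and let $H=h(\cdot,y)-f$, which is $2L$-Lipschitz. By the Gibbs variational formula,
$$\lambda(\varepsilon):=-\varepsilon\log\mu e^{-H/\varepsilon}=\min_\gamma\{\gamma H+\varepsilon\operatorname{KL}(\gamma\|\mu)\}.$$
Thus $\lambda$ is concave and nondecreasing on $(0,\infty)$, with values in $[\min H,\max H]$. In case (A), it follows that $\lambda$ is $C$-Lipschitz on $[\underline\varepsilon,1]$.

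In case (B), let $x_0$ minimize $H$. Take $\gamma$ to be $\mu$ conditioned on $(1-\varepsilon)x_0+\varepsilon\mathcal X$, a set of mass at least $\varepsilon^d/C$. This gives
$$0\le\lambda(\varepsilon)-\min H\le C\varepsilon\log(e/\varepsilon)\le C\sqrt\varepsilon.$$
By concavity, $|\lambda(\varepsilon)-\lambda(\tilde\varepsilon)|\le C|\varepsilon-\tilde\varepsilon|^{1/2}$.

The transform is also 1-Lipschitz in the cost for the sup norm. Indicating dependence on $\tau$ by a superscript, we obtain in both cases
$$\omega:=\sup_{f\in\mathcal F}\|T_\mu^\tau f-T_\mu^{\tilde\tau}f\|_\infty\le C\|\tau-\tilde\tau\|^{\min\{\beta,1/2\}}.$$
In case (A), the same bound holds for $T_\nu$.

**Step 2: Continuity of the potentials.** By (4), the values at $\tau$ and $\tilde\tau$ differ by at most $\omega$. Hence $\Delta^\tau(f_{\tilde\tau},T_\mu^\tau f_{\tilde\tau})\le2\omega$. Proposition 3 with $j=0$ gives
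$$\|f_\tau-f_{\tilde\tau}\|_{L^2(\mu)}^2\le C\omega.$$

In case (B), let $s=\|f_\tau-f_{\tilde\tau}\|_\infty$. By the Lipschitz bound, $|f_\tau-f_{\tilde\tau}|\ge s/2$ on a homothetic copy of $\mathcal X$ of ratio $s/C$ inside $\mathcal X$. Thus $s^{d+2}\le C\omega$. Also, $\|g_\tau-g_{\tilde\tau}\|_\infty\le s+\omega$.

In case (A), the integrands defining $T_\mu^\tau$ are bounded above and away from zero. Hence
$$\|g_\tau-g_{\tilde\tau}\|_\infty\le\omega+C\|f_\tau-f_{\tilde\tau}\|_{L^1(\mu)}.$$
Applying $T_\nu$, which is 1-Lipschitz for the sup norm, and using Step 1 gives the bound for $f$.

**Step 3: The limit at zero.** In case (B), Step 1 shows that the limiting pair satisfies $g(y)=\min_x\{h(x,y)-f(x)\}$. It is therefore feasible for the unregularized dual problem. Its value $\mu f+\nu g$ is a limit of regularized values, each of which is at least the unregularized value. By weak duality, the pair is optimal. ∎

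### A.3 Proof of Theorem 2

Let $\mathbb L_n(\tau)=\sqrt n\,[(\hat\mu-\mu)f_\tau+(\hat\nu-\nu)g_\tau]$. By Proposition 6, the classes $\{f_\tau\}$ and $\{g_\tau\}$ are bounded and have polynomial sup-norm covering numbers. They are therefore Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.6).

The samples are independent and $\mathbb L_n$ has continuous paths, so $\mathbb L_n\rightsquigarrow\mathbb G$ in $C(\mathcal T)$. By asymptotic equicontinuity, replacing $\varepsilon$ with $\varepsilon\vee\varepsilon_n$ changes $\mathbb L_n$ by $o_p(1)$, uniformly on $\mathcal T$.

By Theorem 1,
$$\sup_{\tau:\,\varepsilon\ge\varepsilon_n}|\mathbb G_n(\tau)-\mathbb L_n(\tau)|=O_p\big(\sqrt n\,a_n(\varepsilon_n)+n^{-1/2}\log n\big).$$
If $d\le3$, then $\sqrt n\,a_n(\varepsilon_n)\le n^{-1/6}$. If $d\ge4$, then $\sqrt n\,a_n(\varepsilon_n)\le(n\varepsilon_n^{d-2})^{-1/2}$. Both bounds tend to zero. ∎

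### A.4 Proof of Theorem 3

The term $x_1-\theta$ does not affect the bias, so we work with $h(x,y)=\sum_i\sin^2(\pi(x_i-y_i))$. Formula (4) does not require concavity and still applies. By continuity, we may assume that $\varepsilon>0$.

The cost $h$ is comparable to the squared distance on the torus. Hence $Z_\varepsilon=\int e^{-h(x,y)/\varepsilon}d\nu(y)$ does not depend on $x$ and satisfies $Z_\varepsilon\asymp\varepsilon^{d/2}$ on $(0,2]$. The optimal potentials are $f_0=0$ and $g_0=-\varepsilon\log Z_\varepsilon$.

Using $g_0$ as a candidate in (4) for $(\hat\mu,\hat\nu)$ shows that the bias is at least $\varepsilon\,\mathbb E[-\log W]$, where
$$W=\frac1{nZ_\varepsilon}\sum_{j=1}^ne^{-h(x,Y_j)/\varepsilon}.$$
The distribution of $W$ does not depend on $x$, and $\mathbb EW=1$.

**Step 1: A variance bound.** Let $v=\operatorname{Var}W=(Z_{\varepsilon/2}/Z_\varepsilon^2-1)/n$. The factor in parentheses is positive and continuous on $(0,1]$, and it is of order $\varepsilon^{-d/2}$ near zero. Hence $v\asymp\varepsilon^{-d/2}/n$. Also,
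$$\mathbb E(W-1)^3\le\frac{v}{nZ_\varepsilon}\le Cv^2.$$
We now use $-\log W\ge2(1-\sqrt W)$, the Cauchy–Schwarz inequality, and $(\sqrt W+1)^2\le2(W-1)+4$. These give
$$\mathbb E[-\log W]\ge\mathbb E(\sqrt W-1)^2\ge\frac{v^2}{2\mathbb E(W-1)^3+4v}\ge\frac{\min\{v,1\}}{C}.$$
This proves the claim for $\varepsilon\ge n^{-2/d}$. For smaller $\varepsilon$, it shows that the bias is at least $\varepsilon/C$.

**Step 2: A nearest-neighbor bound.** Let $\xi=\min_jh(x,Y_j)$. A union bound gives $\Pr(\xi\le s)\le Cns^{d/2}$, so $\mathbb E\xi\ge n^{-2/d}/C$. Moreover,
$$W\le e^{-\xi/(2\varepsilon)}\frac1{nZ_\varepsilon}\sum_je^{-h(x,Y_j)/(2\varepsilon)}.$$
By Jensen's inequality,
$$\varepsilon\,\mathbb E[-\log W]\ge\tfrac12\mathbb E\xi-\varepsilon\log(Z_{2\varepsilon}/Z_\varepsilon)\ge n^{-2/d}/C-C\varepsilon.$$
Adding a large multiple of the bound $\varepsilon/C$ from Step 1 proves the claim for $\varepsilon<n^{-2/d}$.

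**Step 3: The threshold.** Sufficiency follows from Theorem 2. For necessity, note that the transforms in (4) have bounded oscillation. Changing one observation therefore changes $\hat c_{\theta,\varepsilon}(1)$ by at most $C/n$. By the Efron–Stein inequality, $\operatorname{Var}\mathbb G_n(1,\theta,\varepsilon_n)\le C$.

If this sequence converges in distribution, its means are bounded. It is then bounded in $L^2$, and its means converge to the mean of the limit. A mean-zero limit thus forces $\sqrt n\,a_n(\varepsilon_n)\to0$. For $d\ge4$, we have $\sqrt n\,n^{-2/d}\ge1$, so this implies $n\varepsilon_n^{d-2}\to\infty$. ∎

### A.5 Proof of Corollary 1

**Part 1.** The resampling counts are independent of the data. Given the counts, the resampled measures $\hat\mu^*,\hat\nu^*$ are weighted empirical measures as in Appendix A.2. For half-sampling, $m=\lfloor n/2\rfloor$. For the ordinary bootstrap, all counts are at most $\log n$ with probability tending to one, and on that event we take $m=n/\log n$.

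In both cases, $\sqrt n\,(a_m(\varepsilon_n)+m^{-1}\log n)\to0$. Applying (5) to the original and the resampled measures gives
$$\mathbb G_n^*(\tau)=\sqrt n\,\big[(\hat\mu^*-\hat\mu)f_\tau+(\hat\nu^*-\hat\nu)g_\tau\big]+o_p(1),$$
uniformly over $\tau$ with $\varepsilon\ge\varepsilon_n$. The error is negligible under the joint law of the data and the counts. By Markov's inequality, it is also conditionally negligible, in probability.

For both schemes, the weights $nw_i$ are exchangeable and nonnegative, average to one, have bounded fourth moments, and satisfy $n^{-1}\sum_i(nw_i-1)^2\to_p1$. For such weights, the bootstrap empirical process over a Donsker class converges conditionally to the same limit as the empirical process (Præstgaard and Wellner, 1993; van der Vaart and Wellner, 1996, Theorem 3.6.13). The claim follows as in Appendix A.3.

**Part 2.** Take any sequence $\theta_n\in\Theta_I$, and define the nonrandom compact sets
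$$U_n=\{u\in\mathbb B:c_{\theta_n,\varepsilon_n}(u)\ge D_{\varepsilon_n}(\theta_n)-\iota_n/2\}.$$
With probability tending to one, $\sup_u|\hat c_{\theta_n,\varepsilon_n}(u)-c_{\theta_n,\varepsilon_n}(u)|\le\iota_n/4$. On this event, $U_n$ contains every maximizer of $\hat c_{\theta_n,\varepsilon_n}$, and $U_n\subseteq\hat U_n(\theta_n)$. Since $D_{\varepsilon_n}(\theta_n)\le r(\varepsilon_n)$ by (2),
$$\sqrt n\,(\hat D_{\varepsilon_n}(\theta_n)-r(\varepsilon_n))\le\max_{u\in U_n}\mathbb G_n(u,\theta_n,\varepsilon_n).$$

Every subsequence has a further subsequence along which $\theta_n\to\theta$ and $U_n\to U$ in Hausdorff distance. Along it, the right side converges in distribution to $V=\max_{u\in U}\mathbb G(u,\theta,\underline\varepsilon)$. By Part 1, so does $\max_{u\in U_n}\mathbb G_n^*(u,\theta_n,\varepsilon_n)$, conditionally on the data.

Let $q$ be the smallest $(1-\alpha)$ quantile of $V$. Since $U_n\subseteq\hat U_n(\theta_n)$, we have $\hat q(\theta_n)\ge q-\eta/2$ with probability tending to one. The limit superior of the rejection probability is therefore at most $\Pr(V\ge q+\eta/2)\le\alpha$.

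**Part 3.** Part 1 gives $\sup_\theta|\hat q(\theta)|=O_p(1)$. By (2) and Theorem 2, uniformly over $\theta\in\mathrm{CR}_n$,
$$D_0(\theta)\le D_{\varepsilon_n}(\theta)\le\hat D_{\varepsilon_n}(\theta)+O_p(n^{-1/2})\le r(\varepsilon_n)+O_p(n^{-1/2}).\qquad∎$$
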